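\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[parfill]{parskip}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
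\newcommand{\cP}{\mathcal{P}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Regret}{\mathrm{Regret}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\elv}{\varepsilon^{\mathrm{lv}}}
\newcommand{\esl}{\varepsilon^{\mathrm{sl}}}
\newcommand{\Riid}{\mathsf{R}_{\mathrm{iid}}}
\newcommand{\Radv}{\mathsf{R}_{\mathrm{adv}}}

\title{Exact Minimax Rates for Pricing with Contextual Elasticity\\ and Heteroscedastic Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online pricing with binary feedback when both the appeal of a product and its price elasticity depend on a $d$-dimensional context. Xu and Wang bounded the regret of this problem by $O(\sqrt{dT\log T})$ from above and $\Omega(\sqrt{dT})$ from below. We determine the minimax regret up to constant factors, for every dimension and horizon. Let contexts and parameters lie in the Euclidean unit ball, and let the elasticity parameter range over a subspace of dimension $k\le d$. For adversarial contexts and $k\geq2$, the rate is $\min\{\sqrt{kT\log(2+T/k^3)},\,T^{2/3}\}$. For i.i.d.\ contexts, or for $k=1$, it is $\min\{\sqrt{kT},\,T^{2/3}\}$. Neither rate involves $d$. One efficient algorithm attains both, without knowing the horizon or how the contexts are generated. The algorithm also applies to valuations whose mean and noise scale are both linear in the context. The minimax regret of that model was left open, and we show that it has the same rates for all $d\ge3$.
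\end{abstract}

\section{Introduction}
\label{sec:introduction}
A seller of differentiated products rarely meets the same item twice. To price a new item, the seller has to infer from earlier sales how its features affect demand, and a sale reveals only whether the posted price was accepted. This is the contextual pricing problem \citep{javanmard2019dynamic,ban2021personalized,xu2021logarithmic}. It follows the protocol below.

\fbox{\parbox{0.97\textwidth}{Contextual pricing. In each round $t=1,\ldots,T$:
\small
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item The seller sees a context $x_t\in\R^d$.
\item The seller posts a price $p_t$.
\item The customer buys ($D_t=1$) or declines ($D_t=0$).
\item The seller observes $D_t$ and collects $p_tD_t$.
\end{enumerate}}}

Performance is measured by regret, the expected revenue lost relative to a seller who knows the demand model. \citet{xu2024pricing} let the context control the price elasticity through the \emph{demand model}
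\begin{equation}
D_t\sim\mathrm{Ber}\big(S(x_t^\top\eta^*\cdot p_t-x_t^\top\theta^*)\big),
\tag{D}\label{model:D}
\end{equation}
where $S$ is a known survival function and $\theta^*,\eta^*$ are unknown. Their main theorem gives $O(\sqrt{dT\log T})$ regret for adversarial contexts. They complement it with an $\Omega(\sqrt{dT})$ lower bound.

Their work leaves three questions. First, is the logarithm needed? Second, where does the factor $\sqrt d$ come from? They conjecture that it persists when the valuation noise is unknown but identical across products. Third, what is the minimax regret in the heteroscedastic \emph{valuation model}
\begin{equation}
D_t=\mathbf 1[p_t\le y_t],\qquad y_t=x_t^\top\theta^*+x_t^\top\eta^*\cdot N_t,
\tag{V}\label{model:V}
\end{equation}
where the $N_t$ are i.i.d.\ with survival function $S$? The negative log-likelihood of \eqref{model:V} is not convex, and they pose this as an open problem.

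\textbf{The rates.} Let $k$ be the dimension of a known subspace that contains $\eta^*$. One may always take $k=d$, and an elasticity shared by all products corresponds to $k=1$. Our answers are expressed through
\begin{equation}
\label{eq:rates}
\begin{aligned}
\Riid(k,T)&:=\min\big\{\sqrt{kT},\ T^{2/3}\big\},\\
\Radv(k,T)&:=
\begin{cases}
\sqrt T, & k=1,\\
\min\big\{\sqrt{kT\log(2+T/k^3)},\ T^{2/3}\big\}, & k\ge2.
\end{cases}
\end{aligned}
\end{equation}

\subsection{Contributions}
\begin{enumerate}[leftmargin=*]
\item We give an algorithm, Pricing with Leverage-scaled Perturbation (PwLP), with regret $O(\Radv)$ for adaptive adversarial contexts and $O(\Riid)$ for i.i.d.\ contexts (Theorem~\ref{thm:upper}). Our assumptions are weaker than those of \citet{xu2024pricing}. The bound improves theirs in three ways: $k$ replaces $d$, the regret is $O(T^{2/3})$ in every dimension, and the logarithm disappears for i.i.d.\ contexts. With a single unknown elasticity or noise scale the regret is $O(\sqrt T)$, so their conjecture fails in that setting.
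\item We prove matching lower bounds in model \eqref{model:D} for every admissible $S$, all $1\le k\le d$ and all $T$ (Theorem~\ref{thm:lower}). In particular, the factor $\sqrt{\log T}$ is \emph{necessary} for adversarial contexts, already when $d=2$. Adversarial contexts are therefore strictly harder than i.i.d.\ ones.
\item The upper bounds also hold in model \eqref{model:V}. So do the lower bounds, with the single exception of adversarial contexts when $d=k=2$. This solves the open problem for all $d\ge3$.
\end{enumerate}

\subsection{Technical Novelty}
\textbf{Separating the level from the slope.} The first-order condition for the optimal price involves two unknowns: the level of demand at that price, and its slope. The level involves all the parameters, but it can be learned without exploration. The slope requires exploration, but it involves only $k$ parameters. We run one learner for each and combine their outputs in the first-order condition. The two learners need not agree on a model. Neither uses the likelihood, so the non-convexity of \eqref{model:V} causes no difficulty.

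\textbf{Exploring according to leverage.} We perturb the price by the fourth root of the leverage score $\ell_t$ of the current context. The revenue lost in round $t$ and the noise injected into the slope learner are then both of order $\sqrt{\ell_t}$. Every upper bound in \eqref{eq:rates} follows from an estimate of $\sum_t\sqrt{\ell_t}$.

\textbf{Restoring an uninformative price.} To force a logarithm, we hide many signs in the base-$4$ expansion of one coordinate of the parameter, and magnify them one after another. Magnification alone would move the optimal price, which gives the seller free exploration. Our contexts also cancel the digits already used. Each new digit then presents the seller with an uninformative price close to the optimal one.

\section{Related Works}
\label{sec:related}
We first review regret bounds for pricing, summarized in Table~\ref{tab:results}, and then the sources of our techniques.

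\paragraph{Contextual Pricing.}
When the elasticity and the noise law are known, regret $O(d\log T)$ is attainable \citep{javanmard2019dynamic,xu2021logarithmic}. An unknown elasticity creates uninformative prices and forces $\Omega(\sqrt T)$ regret \citep{broder2012dynamic,javanmard2019dynamic}. For context-dependent elasticity, \citet{ban2021personalized}, \citet{wang2021dynamic} and \citet{goyal2021dynamic} obtain bounds of order $\tilde O(d\sqrt T)$ in the absence of sparsity.

The closest works are \citet{xu2024pricing} and \citet{zhao2024contextual}, which both reach $\tilde O(\sqrt{dT})$ and prove $\Omega(\sqrt{dT})$ lower bounds. For i.i.d.\ contexts, the explore-then-commit policy of \citet{zhao2024contextual} has regret $O(\sqrt{dT\log(1/\delta)})$ with probability $1-3\delta$, and $O(\sqrt{dT\log T})$ in expectation. These guarantees require $T$ to exceed a threshold that depends on the smallest eigenvalue of $\E[x_tx_t^\top]$. We need no such condition. For linear demand, \citet{chai2024localized} obtain $\tilde O(\sqrt T)$ regret when $T>d^4$, under regularity conditions on the context distribution and the parameters. Their bound concerns favorable instances, whereas \eqref{eq:rates} is a worst-case rate. Recent work also treats changing parameters \citep{jiang2026nonstationary} and unknown noise laws \citep{xu2026agnostic,gong2026semiparametric}, up to logarithmic factors. We do not address those problems.

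\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Setting & Earlier upper bound & Earlier lower bound & Minimax rate (this paper)\\
\midrule
Shared elasticity ($k=1$) & $\sqrt{dT\log T}$ [XW] & $\sqrt T$ [JN] & $\sqrt T$\\
\eqref{model:D}, $k=d$, i.i.d. & $\sqrt{dT\log T}$ [XW, ZJY] & $\sqrt{dT}$ [XW, ZJY] & $\sqrt{dT}\wedge T^{2/3}$\\
\eqref{model:D}, $k=d\ge2$, adversarial & $\sqrt{dT\log T}$ [XW] & $\sqrt{dT}$ [XW, ZJY] & $\sqrt{dT\log(2+T/d^3)}\wedge T^{2/3}$\\
\eqref{model:V}, $d\ge3$ & open [XW] & $\sqrt T$ [JN] & same as \eqref{model:D}\\
\bottomrule
\end{tabular}
\caption{Expected regret up to constant factors, with $\wedge$ denoting the minimum. XW is \citet{xu2024pricing}, ZJY is \citet{zhao2024contextual}, and JN is \citet{javanmard2019dynamic}. In the unit ball, an $\Omega(\sqrt{dT})$ bound can hold only for $d=O(T^{1/3})$; see Section~\ref{sec:discussion}.}
\label{tab:results}
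\end{table}

\paragraph{Online Learning and Lower Bound Techniques.}
We keep the symmetric two-point price perturbation of \citet{xu2024pricing}. Estimating price sensitivity by correlating demand with a random price shock is an idea of \citet{nambiar2019dynamic}. It is related to one-point gradient estimates \citep{flaxman2005online} and to action centering in semiparametric bandits \citep{krishnamurthy2018semiparametric}. Our level learner is an online form of GLM-tron \citep{kakade2011efficient}. Our slope learner is a variant of Online Newton Step \citep{hazan2007logarithmic}. Its matrix includes the current context, as in \citet{azoury2001relative}, and its regularizer is tuned online in the spirit of \citet{bartlett2007adaptive}. Bounding an expected leverage score by symmetry is classical \citep[see][]{forster2002relative}.

Our lower bound starts from the uninformative prices of \citet{broder2012dynamic}. It uses an Assouad-type hypercube, as do \citet{zhao2024contextual} and \citet{jiang2026nonstationary}. The idea of forcing a $\sqrt{\log T}$ factor with contexts of geometrically growing scale is due to \citet{li2019nearly}, who study linear bandits with finitely many actions. Their theorem does not apply to pricing, where regret is quadratic in the price error and the informativeness of a price depends on the instance.

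\section{Problem Setup}
\label{sec:setup}
\subsection{Notations}
Write $u_t^*=x_t^\top\theta^*$ and $b_t^*=x_t^\top\eta^*$. We treat both models together through the \emph{index} $w$ and its slope $\beta=\partial_pw$:
\[
\text{in \eqref{model:D}:}\quad w(u,b,p)=bp-u,\quad \beta(b)=b;\qquad\quad
\text{in \eqref{model:V}:}\quad w(u,b,p)=\frac{p-u}{b},\quad \beta(b)=\frac1b.
\]
Let $w_t^*(p)=w(u_t^*,b_t^*,p)$. Let $\cF_t$ be generated by the rounds before $t$ together with $x_t$. Given $\cF_t$ and $p_t$, the demand $D_t$ is Bernoulli with mean $S(w_t^*(p_t))$. An \emph{adaptive adversary} may choose $x_t$ using the true parameters and all earlier rounds.

Put $f=-S'$ and $h=S/f$. The norm $\|\cdot\|$ is Euclidean, $\|v\|_M^2=v^\top Mv$, and $[\theta;\eta]$ is the stacked vector. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $S$ and on the number $C_\beta$ introduced below. They never depend on $d$, $k$ or $T$.

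\subsection{Definitions}
\begin{definition}[reward and optimal price]
The expected reward is $r(u,b,p)=p\,S(w(u,b,p))$. The optimal price is $J(u,b)=\argmax_{p\in\R}r(u,b,p)$.
\end{definition}

\begin{definition}[first-order function]
Let $G(u,b,p)=\beta(b)\,p-h(w(u,b,p))$, so that $\partial_pr=-f(w)\,G$.
\end{definition}

\begin{definition}[regrets]
Let $\Gamma(u,b,p)=r(u,b,J(u,b))-r(u,b,p)$. The regret of round $t$ is $\Reg_t=\Gamma(u_t^*,b_t^*,p_t)$, and $\Regret=\sum_{t=1}^T\Reg_t$.
\end{definition}

\subsection{Assumptions}
Our first assumption, with $k=d$, is the boundedness assumption of \citet{xu2024pricing}.

\begin{assumption}[bounded spaces]
\label{ass:bounded}
We have $x_t\in\cH_x$, $\theta^*\in\cH_\theta$ and $\eta^*\in\cH_\eta$, for known subsets of the unit ball of $\R^d$. For a known $C_\beta\in(0,1)$,
\begin{equation}
\label{eq:Q}
(x^\top\theta,\,x^\top\eta)\in Q:=[0,1]\times[C_\beta,1]\qquad\text{for all }x\in\cH_x,\ \theta\in\cH_\theta,\ \eta\in\cH_\eta .
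\end{equation}
The set $\cH_\eta$ lies in a known linear subspace $\cE$ of dimension $k$.
\end{assumption}

Passing to closed convex hulls preserves these conditions, so we take $\cH_\theta$ and $\cH_\eta$ closed and convex. Let $z_t$ be the orthogonal projection of $x_t$ onto $\cE$. Then $x_t^\top\eta=z_t^\top\eta$ for $\eta\in\cH_\eta$, and $C_\beta\le\|z_t\|\le1$. Matrices built from the $z_t$ are regarded as operators on $\cE$.

\begin{assumption}[regular link]
\label{ass:link}
The survival function $S:\R\to(0,1)$ is twice continuously differentiable, $f>0$, and $h'\le1-\rho$ on $\R$ for some $\rho>0$.
\end{assumption}

Log-concavity of $S$ is equivalent to $h'\le0$. Thus Assumption~\ref{ass:link} is weaker than the strict log-concavity of both $S$ and $1-S$ required by \citet{xu2024pricing}. The next assumption gives the same price range as theirs in their setting.

\begin{assumption}[bounded prices]
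\label{ass:prices}
Prices lie in $\cP=[J_-/2,\,2J_+]$, where $J_-=\min_QJ$ and $J_+=\max_QJ$.
\end{assumption}

The following standard lemma shows that these objects are well defined. All lemmas are proved in Appendix~\ref{app:proofs}.

\begin{lemma}[curvature]
\label{lem:curvature}
For $(u,b)\in Q$, the optimal price $J(u,b)$ is the unique zero of $G(u,b,\cdot)$. It is positive and continuous on $Q$. On $Q\times\cP$ we have $\partial_pG\asymp1$ and $\Gamma(u,b,p)\asymp(p-J(u,b))^2$.
\end{lemma}

Every index we meet lies in the compact interval $W=w(Q\times\cP)$. We use throughout that $f$, $S$ and $1-S$ are $\asymp1$ on $W$, and that $f$ and $h$ are Lipschitz on $W$. Write $f_-=\min_Wf$. Note also that $\beta$ is strictly monotone on $[C_\beta,1]$, with values in $[C_\beta,1/C_\beta]$ and $|\beta(b)-\beta(b')|\asymp|b-b'|$.

\section{Main Results}
\label{sec:results}
We present the algorithm, bound its regret, and then show that the bounds cannot be improved.

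\subsection{Algorithm}
PwLP is given in Algorithm~\ref{alg:main}. The \emph{level learner} maintains an estimate $v_t=[\theta_t;\zeta_t]$ of $v^*=[\theta^*;\eta^*]$. It is used only to forecast the index near the posted price. The \emph{slope learner} maintains a separate estimate $\eta_t$ of $\eta^*$. Both use the projected step
\[
\Step(\cK,M,v,\nabla):=\argmin_{v'\in\cK}\big\|v'-(v-M^{-1}\nabla)\big\|_M .
\]

\begin{algorithm}[ht]
\caption{Pricing with Leverage-scaled Perturbation (PwLP)}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the model, $S$, $C_\beta$, $\cH_\theta$, $\cH_\eta$, $\cE$.
\STATE \textbf{Initialization:} any $v_1=[\theta_1;\zeta_1]\in\cH_\theta\times\cH_\eta$, any $\eta_1\in\cH_\eta$, and $\lambda_1=1$.
\FOR{$t=1,2,\ldots$}
\STATE Observe $x_t$. Set $A_t=\lambda_tI+\sum_{s\le t}z_sz_s^\top$, \ $\ell_t=z_t^\top A_t^{-1}z_t$ \ and \ $\Delta_t=\frac{J_-}{2}\ell_t^{1/4}$.
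\STATE Set $b_t=x_t^\top\eta_t$, \ $\hat w_t(p)=w(x_t^\top\theta_t,x_t^\top\zeta_t,p)$ \ and \ $\hat G_t(p)=\beta(b_t)\,p-h(\hat w_t(p))$.
\STATE If $\hat G_t(J_-)\ge0$, set $\hat p_t=J_-$. Otherwise, if $\hat G_t(J_+)\le0$, set $\hat p_t=J_+$. Otherwise let $\hat p_t$ be the zero of $\hat G_t$ in $[J_-,J_+]$ given by bisection.
\STATE Draw a uniform sign $\xi_t\in\{\pm1\}$, post $p_t=\hat p_t+\xi_t\Delta_t$, and observe $D_t$.
\STATE \emph{Level update.} Set $g_t=D_t-S(\hat w_t(p_t))$ and
\[
a_t=\begin{cases}[-x_t;\ p_tx_t]&\text{in \eqref{model:D}},\\ {}[-x_t;\ -\hat w_t(p_t)x_t]&\text{in \eqref{model:V}},\end{cases}
\qquad v_{t+1}=\Step(\cH_\theta\times\cH_\eta,\ \sqrt t\,I,\ v_t,\ g_ta_t).
\]
\STATE \emph{Slope update.} Set $Y_t=-\xi_tD_t\big/\big(\Delta_tf(\hat w_t(\hat p_t))\big)$ and
\[
q_t=\begin{cases}b_t-Y_t&\text{in \eqref{model:D}},\\ b_tY_t-1&\text{in \eqref{model:V}},\end{cases}
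\qquad \eta_{t+1}=\Step(\cH_\eta,\ A_t,\ \eta_t,\ q_tz_t).
\]
\STATE Set $\lambda_{t+1}=\lambda_t+\sqrt{\ell_t}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $A_t\succeq z_tz_t^\top$, we have $\ell_t\le1$, and hence $p_t\in\cP$. It also follows that $\lambda_t\le t$ and $\ell_t\ge C_\beta^2/(2t)$. In particular, $Y_t$ is well defined and bounded for each $t$.

\subsubsection{Highlights}
\textbf{Adaptivity.} PwLP does not use $T$, and it is not told whether the contexts are stochastic. The regularizer $\lambda_t$ grows with the exploration cost paid so far. This lets the algorithm move between the $\sqrt{kT}$ and $T^{2/3}$ regimes without tuning.

\textbf{Computation.} Each round needs one scalar root search, one $k\times k$ linear solve and two convex projections. This is so in model \eqref{model:V} as well.

\subsection{Regret Upper Bound}
For $\lambda>0$, let $V_t(\lambda)=\lambda I+\sum_{s\le t}z_sz_s^\top$ and $\ell_t(\lambda)=z_t^\top V_t(\lambda)^{-1}z_t$.

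\begin{theorem}
\label{thm:upper}
Let Assumptions~\ref{ass:bounded}--\ref{ass:prices} hold, in either model. For every $T\ge1$ and every adaptive adversary, PwLP satisfies
\begin{equation}
\label{eq:upper}
\E[\Regret]\ \lesssim\ \sqrt T+\E\,\inf_{\lambda\ge1}\Big\{\lambda+\sum_{t=1}^T\sqrt{\ell_t(\lambda)}\Big\}\ \lesssim\ \Radv(k,T).
\end{equation}
If the contexts are i.i.d.\ from any distribution on $\cH_x$, then $\E[\Regret]\lesssim\Riid(k,T)$.
\end{theorem}

\begin{proof}
Define the level error, the slope error and the exploration cost by
\[
\elv_t=\hat w_t(\hat p_t)-w_t^*(\hat p_t),\qquad \esl_t=b_t-b_t^*,\qquad \Lambda=1+\sum_{t=1}^T\sqrt{\ell_t}.
\]
Both errors are $\cF_t$-measurable, and $\sum_t\Delta_t^2\lesssim\Lambda$. The argument is the chain
\begin{equation}
\label{eq:roadmap}
\E[\Regret]\ \lesssim\ \E\sum_{t=1}^T\big[(\esl_t)^2+(\elv_t)^2+\Delta_t^2\big]
\ \lesssim\ \E\sum_{t=1}^T(\elv_t)^2+\E\Lambda
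\ \lesssim\ \sqrt T+\E\Lambda .
\end{equation}
The first inequality says that the level forecast has to be accurate only at the price $\hat p_t$.

\begin{lemma}[price error]
\label{lem:price}
We have $|\hat p_t-J(u_t^*,b_t^*)|\lesssim|\esl_t|+|\elv_t|$. Consequently, $\Reg_t\lesssim(\esl_t)^2+(\elv_t)^2+\Delta_t^2$.
\end{lemma}

The second inequality is the central step. The variable $Y_t$ estimates the slope $\beta(b_t^*)$. Its magnitude can be of order $1/\Delta_t$, but the level error enters its bias \emph{without} a factor $1/\Delta_t$. For this reason the cost of learning the level is not amplified by small perturbations.

\begin{lemma}[slope learner]
\label{lem:slope}
$\E\sum_{t=1}^T(\esl_t)^2\lesssim\E\sum_{t=1}^T(\elv_t)^2+\E\Lambda$.
\end{lemma}

The third inequality is a dimension-free guarantee for the level learner.

\begin{lemma}[level learner]
\label{lem:level}
$\E\sum_{t=1}^T(\elv_t)^2\lesssim\sqrt T+\E\Lambda$.
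\end{lemma}

It remains to bound $\Lambda$, which depends only on the contexts.

\begin{lemma}[leverage sums]
\label{lem:leverage}
The following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $\lambda\ge1$, $\ \Lambda\le1+\lambda+\sum_{t=1}^T\sqrt{\ell_t(\lambda)}$.
\item For every $\lambda>0$, $\ \sum_{t=1}^T\sqrt{\ell_t(\lambda)}\le\min\big\{\sqrt{kT\log(1+T/(k\lambda))},\ T/\sqrt\lambda\big\}$.
\item If $k=1$, then $\sum_{t=1}^T\sqrt{\ell_t(\lambda)}\le2\sqrt T/C_\beta$ for every $\lambda>0$.
\item If the contexts are i.i.d., then $\E\sum_{t=1}^T\sqrt{\ell_t(\lambda)}\le2\sqrt{kT}$ for every $\lambda>0$.
\end{enumerate}
\end{lemma}

Part (a) and \eqref{eq:roadmap} give the first inequality of \eqref{eq:upper}. By part (b), the choice $\lambda=T^{2/3}$ bounds the infimum by $2T^{2/3}$. The choice $\lambda=\sqrt{kT}$ bounds it by
\[
\sqrt{kT}+\sqrt{kT\log\big(1+\sqrt{T/k^3}\big)}\ \lesssim\ \sqrt{kT\log(2+T/k^3)} .
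\]
Parts (c) and (d), with $\lambda=1$, handle $k=1$ and i.i.d.\ contexts. In each case the term $\sqrt T$ is absorbed.
\end{proof}

\subsection{Lower Bounds}
Take $k=d$ with $2\le d\le T^{c}$ for a fixed $c<1/3$. Then $\Radv$ has the same order as the bound of \citet{xu2024pricing}. The next theorem shows that no improvement is possible there, or in any other regime.

\begin{theorem}
\label{thm:lower}
Fix a link satisfying Assumption~\ref{ass:link}, a number $C_\beta\in(0,1)$, integers $1\le k\le d$ and $T\ge1$, and either model. For each statement below there are spaces satisfying Assumption~\ref{ass:bounded} on which it holds for every algorithm with prices in $\cP$. The algorithm may be randomized and may know $T$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For some parameters and some i.i.d.\ context distribution, $\E[\Regret]\gtrsim\Riid(k,T)$.
\item For some parameters and some deterministic context sequence, $\E[\Regret]\gtrsim\Radv(k,T)$. In model \eqref{model:V} only, this statement excludes the case $d=k=2$.
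\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a perturbation that rotates the demand curve about its optimal price. For a \emph{base point} $\bo=(u,b)\in Q$, let $p_0=J(\bo)$ and $w_0=w(\bo,p_0)$. Define the \emph{tilt}
\[
\bo[\delta]=(u+\nu\delta,\ b+\delta),\qquad\text{where $\nu=p_0$ in \eqref{model:D} and $\nu=-w_0$ in \eqref{model:V}.}
\]
In both models, substitution gives
\begin{equation}
\label{eq:tilt}
w(\bo[\delta],p)=w_0+\beta(b+\delta)\,(p-p_0).
\end{equation}
Thus the price $p_0$ reveals nothing about $\delta$. The next lemma says that opposite tilts call for different prices, and that distinguishing them costs regret. Here $\mathrm{kl}$ is the Kullback--Leibler divergence between Bernoulli laws.

\begin{lemma}[tilts]
\label{lem:tilt}
Let $\bo,\bo[\delta],\bo[\delta']\in Q$ and $p\in\cP$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\delta\delta'<0$, then $\Gamma(\bo[\delta],p)+\Gamma(\bo[\delta'],p)\gtrsim\delta^2+\delta'^2$.
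\item $\mathrm{kl}\big(S(w(\bo[\delta],p)),\,S(w(\bo[\delta'],p))\big)\lesssim(\delta-\delta')^2\big(\Gamma(\bo[\delta],p)+\delta^2\big)$.
\end{enumerate}
\end{lemma}

We now arrange $mK$ such testing problems in $m$ coordinates. For $\gamma>0$ and $\sigma\in\{\pm1\}^{m\times K}$, put
\begin{equation}
\label{eq:digits}
\delta_{ij}^\sigma=\gamma\sum_{l=j}^K4^{j-l}\sigma_{il},\qquad\text{so that}\qquad\tfrac23\gamma\le\sigma_{ij}\,\delta_{ij}^\sigma\le\tfrac43\gamma .
\end{equation}

\begin{definition}[digit family]
An \emph{$(m,K,\gamma)$-family} consists of spaces satisfying Assumption~\ref{ass:bounded} and the following data. For each $\sigma$ there are parameters $(\theta^\sigma,\eta^\sigma)\in\cH_\theta\times\cH_\eta$. For each $\sigma$ and each label $(i,j)\in[m]\times[K]$ there are a context $x_{ij}^\sigma\in\cH_x$ and a base point $\bo_{ij}^\sigma\in Q$. We require that
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
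\item $x_{ij}^\sigma$ and $\bo_{ij}^\sigma$ depend on $\sigma$ only through $\sigma_{i1},\ldots,\sigma_{i,j-1}$;
\item $\big((x_{ij}^\sigma)^\top\theta^\sigma,\ (x_{ij}^\sigma)^\top\eta^\sigma\big)=\bo_{ij}^\sigma[\delta_{ij}^\sigma]$.
\end{enumerate}
\end{definition}

The adversary presents the labels in increasing order of $j$. By (F1), the contexts do not disclose a digit until its stage is over. By \eqref{eq:digits}, the influence of a digit on earlier stages decays geometrically. The $mK$ problems are therefore as hard as if they were separate.

\begin{lemma}[hardness]
\label{lem:hard}
There is a constant $\gamma_*>0$ with the following property. Let $mK\le T$ and $\gamma=\gamma_0(mK/T)^{1/4}$, where $0<\gamma_0\le\gamma_*$. On any $(m,K,\gamma)$-family, every algorithm has $\E[\Regret]\gtrsim\gamma_0^2\sqrt{mKT}$ for some $\sigma$ and some deterministic context sequence. If $K=1$, the same holds with i.i.d.\ contexts.
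\end{lemma}

The unit ball limits how many digits can be stored.

\begin{lemma}[existence]
\label{lem:exist}
There is a constant $\kappa>0$ such that an $(m,K,\gamma)$-family exists whenever $4^K\gamma\sqrt m\le\kappa^2$ and one of the following holds:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $m=K=1$;
\item $m\le\min\{k-1,\,d-2\}$;
\item $m=1$, $d=k=2$, and the model is \eqref{model:D}.
\end{enumerate}
\end{lemma}

Set $\gamma_0=\min\{\gamma_*,\kappa^2/5\}$. Call a pair of positive integers $(m,K)$ \emph{feasible} if $512^{K-1}\le T/m^3$. A feasible pair has $mK\le T$. With $\gamma=\gamma_0(mK/T)^{1/4}$, the bound $K\le2^K$ gives
\[
\big(4^K\gamma\sqrt m\big)^4=\gamma_0^4\,256^KK\,\frac{m^3}{T}\le512\,\gamma_0^4\le\kappa^8 .
\]
So every feasible pair covered by Lemma~\ref{lem:exist} forces regret $\gtrsim\sqrt{mKT}$.

The pair $(1,1)$ gives $\sqrt T$. This proves (a) for $k\le2$ and (b) for $k=1$. For $k\ge2$, let
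\[
m_0=\max\{1,k-2\}\ge k/3,\qquad m=\min\{m_0,\lfloor T^{1/3}\rfloor\}.
\]
Case (ii) applies when $d\ge3$, and case (iii) applies when $d=2$ in model \eqref{model:D}. The pair $(m,1)$ is feasible and $\sqrt{mT}\gtrsim\Riid(k,T)$. This proves (a) for $k\ge3$.

For (b), take the largest $K$ such that $(m,K)$ is feasible. If $m=\lfloor T^{1/3}\rfloor$, then $\sqrt{mKT}\gtrsim T^{2/3}$. Otherwise $k/3\le m\le k$ and $512^K>T/k^3$. Hence $\log(2+T/k^3)\le K\log514$, and $\sqrt{mKT}\gtrsim\sqrt{kT\log(2+T/k^3)}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
\textbf{The role of the unit ball.} The $T^{2/3}$ cap and the complete absence of $d$ both rely on the Euclidean normalization. The $\Omega(\sqrt{dT})$ construction of \citet{xu2024pricing} uses parameters of norm of order $\sqrt d$, so it does not conflict with Theorem~\ref{thm:upper}. The leading term is still governed by $k$ when the parameters are that large, as the next result shows.

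\begin{proposition}
\label{prop:radius}
In Assumption~\ref{ass:bounded}, allow $\cH_\theta$ and $\cH_\eta$ to lie in the ball of radius $B\ge1$, keeping \eqref{eq:Q}. Run PwLP with $\lambda_t\equiv B^{-2}$, and with $B^{-2}I+f_-\sum_{s\le t}a_sa_s^\top$ in place of $\sqrt t\,I$. Let $L=\log(2BT)$. In either model,
\[
\E[\Regret]\lesssim\sqrt{kTL}+dL .
\]
If $k=1$ or the contexts are i.i.d., then $\E[\Regret]\lesssim\sqrt{kT}+dL$. The constants do not depend on $B$.
\end{proposition}

\textbf{Homoscedastic noise.} Suppose that the first coordinate of the context is constant and $\cE$ is the first coordinate axis. Then \eqref{model:V} becomes $y_t=x_t^\top\theta^*+bN_t$ with one unknown scale $b$, and \eqref{model:D} becomes the model with one unknown elasticity. The regret is $O(\sqrt T)$ in the unit ball, and $O(\sqrt T+d\log(2dT))$ when $B=\sqrt d$. So the $\Omega(\sqrt{dT})$ conjecture of \citet{xu2024pricing} is false, under either normalization, for noise known up to scale. We make no claim about noise of unknown shape.

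\textbf{Limitations.} In model \eqref{model:V} with $d=k=2$ and adversarial contexts, we only place the minimax regret between $\sqrt T$ and $\sqrt{T\log T}$. We have not optimized the dependence of the constants on $S$ and $C_\beta$, and we have not evaluated PwLP numerically.

\section{Conclusion}
We have determined the minimax regret of pricing with contextual elasticity up to constants. The rate depends on the dimension of the elasticity parameter and saturates at $T^{2/3}$. Below that cap, adversarial contexts cost a logarithmic factor that i.i.d.\ contexts do not. One algorithm attains all these rates by learning the level and the slope of demand separately, and it extends to heteroscedastic linear valuations.

\appendix
\section{Proof Details}
\label{app:proofs}
Sums over $t$ run from $1$ to $T$ unless stated otherwise.

\subsection{Two Standard Inequalities}
\emph{The step inequality.} Let $\cK$ be closed and convex, and let $v_1,v^*\in\cK$. Let $M_1,\ldots,M_T$ be positive definite, put $M_0=0$, and suppose $v_{t+1}=\Step(\cK,M_t,v_t,\nabla_t)$. Projection onto $\cK$ in the norm $\|\cdot\|_{M_t}$ does not increase the distance to $v^*$, so
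\[
\|v_{t+1}-v^*\|_{M_t}^2\le\|v_t-v^*\|_{M_t}^2-2\nabla_t^\top(v_t-v^*)+\nabla_t^\top M_t^{-1}\nabla_t .
\]
Summing over $t$ gives
\begin{equation}
\label{eq:step}
2\sum_t\nabla_t^\top(v_t-v^*)\le\sum_t(v_t-v^*)^\top(M_t-M_{t-1})(v_t-v^*)+\sum_t\nabla_t^\top M_t^{-1}\nabla_t .
\end{equation}

\emph{The determinant inequality.} Let $\phi_t\in\R^n$, $\lambda>0$ and $U_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$. Then
\[
\phi_t^\top U_t^{-1}\phi_t=1-\frac{\det U_{t-1}}{\det U_t}\le\log\frac{\det U_t}{\det U_{t-1}} .
\]
Summing and applying the AM--GM inequality to the eigenvalues of $U_T$ gives
\begin{equation}
\label{eq:det}
\sum_t\phi_t^\top U_t^{-1}\phi_t\le n\log\Big(1+\frac{\sum_t\|\phi_t\|^2}{n\lambda}\Big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:curvature}}
\begin{proof}
For $(u,b)\in Q$ and every real $p$,
\[
\partial_pG=\beta(b)\,(1-h'(w))\ge\rho\, C_\beta .
\]
Also $G(u,b,0)<0$. Hence $G(u,b,\cdot)$ has exactly one zero, and that zero is positive. Since $\partial_pr=-f(w)G$, it is the unique maximizer of $r$. It is continuous in $(u,b)$ by the implicit function theorem.

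On the compact set $Q\times\cP$ the continuous function $\partial_pG$ is also bounded above. Therefore $G(u,b,p)$ equals $p-J(u,b)$ times a factor $\asymp1$. As $f\asymp1$ on $W$,
\[
\Gamma(u,b,p)=\int_{J(u,b)}^pf(w(u,b,p'))\,G(u,b,p')\,dp'\asymp(p-J(u,b))^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}
\begin{proof}
Write $p_t^*=J(u_t^*,b_t^*)\in[J_-,J_+]$ and $G_t^*=G(u_t^*,b_t^*,\cdot)$. In each of the three cases defining $\hat p_t$, we have $\hat G_t(\hat p_t)(\hat p_t-p_t^*)\le0$. By Lemma~\ref{lem:curvature},
\[
(\hat p_t-p_t^*)^2\lesssim G_t^*(\hat p_t)\,(\hat p_t-p_t^*)\le\big(G_t^*(\hat p_t)-\hat G_t(\hat p_t)\big)(\hat p_t-p_t^*).
\]
It follows that
\[
|\hat p_t-p_t^*|\lesssim\hat p_t\,|\beta(b_t^*)-\beta(b_t)|+\big|h(w_t^*(\hat p_t))-h(\hat w_t(\hat p_t))\big|\lesssim|\esl_t|+|\elv_t| .
\]
Finally, $\Reg_t\lesssim(p_t-p_t^*)^2\le2(\hat p_t-p_t^*)^2+2\Delta_t^2$.
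\end{proof}

\subsection{Proof of Lemma~\ref{lem:slope}}
From here on, let $\mu_t=1$ in model \eqref{model:D} and $\mu_t=b_t^*$ in model \eqref{model:V}. In both cases $C_\beta\le\mu_t\le1$.

\begin{proof}
We first compute the conditional mean of $q_t$. Averaging over $\xi_t$ and $D_t$ and using the mean value theorem,
\[
\E[Y_t\mid\cF_t]=\frac{S(w_t^*(\hat p_t-\Delta_t))-S(w_t^*(\hat p_t+\Delta_t))}{2\Delta_t\,f(\hat w_t(\hat p_t))}
=\beta(b_t^*)\,\frac{f(\bar w_t)}{f(\hat w_t(\hat p_t))}
\]
for some $\bar w_t\in W$ with $|\bar w_t-w_t^*(\hat p_t)|\le\Delta_t/C_\beta$. Since $f$ is Lipschitz and bounded below on $W$,
\[
\big|\E[Y_t\mid\cF_t]-\beta(b_t^*)\big|\lesssim|\elv_t|+\Delta_t .
\]
In \eqref{model:D} we have $b_t-\beta(b_t^*)=\esl_t$. In \eqref{model:V} we have $b_t\beta(b_t^*)-1=\esl_t/b_t^*$. So in both models
\[
\E[q_t\mid\cF_t]=\esl_t/\mu_t+\psi_t,\qquad|\psi_t|\lesssim|\elv_t|+\Delta_t .
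\]
Using $\mu_t\le1$ and $2|\esl_t\psi_t|\le\frac12(\esl_t)^2+2\psi_t^2$, we get
\begin{equation}
\label{eq:slope_lower}
2\,\E[q_t\esl_t\mid\cF_t]\ge\tfrac32(\esl_t)^2-2\psi_t^2 .
\end{equation}

Next apply \eqref{eq:step} to the slope learner, with $M_t=A_t$ and $\nabla_t=q_tz_t$. With the conventions $A_0=0$ and $\lambda_0=0$, we have $A_t-A_{t-1}=z_tz_t^\top+(\lambda_t-\lambda_{t-1})I$. Also $z_t^\top(\eta_t-\eta^*)=\esl_t$. Hence
\begin{equation}
\label{eq:slope_upper}
2\sum_tq_t\esl_t\le\sum_t(\esl_t)^2+\sum_t(\lambda_t-\lambda_{t-1})\|\eta_t-\eta^*\|^2+\sum_tq_t^2\ell_t .
\end{equation}
The middle sum is at most $4\lambda_T\le4\Lambda$. For the last sum, $|q_t|\le1+|Y_t|\lesssim\ell_t^{-1/4}$, so $\sum_tq_t^2\ell_t\lesssim\sum_t\sqrt{\ell_t}\le\Lambda$. Taking expectations in \eqref{eq:slope_upper} and using \eqref{eq:slope_lower},
\[
\tfrac12\,\E\sum_t(\esl_t)^2\lesssim\E\sum_t\psi_t^2+\E\Lambda\lesssim\E\sum_t(\elv_t)^2+\E\Lambda .\qedhere
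\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}
\begin{proof}
Let $e_t=\hat w_t(p_t)-w_t^*(p_t)$ be the level error at the posted price. We claim that
\begin{equation}
\label{eq:linear}
a_t^\top(v_t-v^*)=\mu_te_t .
\end{equation}
In \eqref{model:D} this is immediate from $w=bp-u$. In \eqref{model:V}, the definition of the index gives
\[
p_t=x_t^\top\theta_t+(x_t^\top\zeta_t)\,\hat w_t(p_t)=u_t^*+b_t^*\,w_t^*(p_t).
\]
Rearranging,
\[
b_t^*e_t=-x_t^\top(\theta_t-\theta^*)-\hat w_t(p_t)\,x_t^\top(\zeta_t-\eta^*),
\]
which is \eqref{eq:linear}.

By the mean value theorem, $\E[g_t\mid\cF_t,p_t]=S(w_t^*(p_t))-S(\hat w_t(p_t))=f(\tilde w_t)\,e_t$ for some $\tilde w_t\in W$. Therefore
\begin{equation}
\label{eq:level_lower}
\E\big[g_t\,a_t^\top(v_t-v^*)\bigm|\cF_t,p_t\big]\ge f_-\,\mu_t\,e_t^2 .
\end{equation}
Apply \eqref{eq:step} with $M_t=\sqrt t\,I$ and $\nabla_t=g_ta_t$. We have $\|v_t-v^*\|^2\le8$, $|g_t|\le1$ and $\|a_t\|\lesssim1$, so
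\[
2\sum_tg_t\,a_t^\top(v_t-v^*)\le8\sqrt T+\sum_t\frac{\|a_t\|^2}{\sqrt t}\lesssim\sqrt T .
\]
Together with \eqref{eq:level_lower}, this gives $\E\sum_te_t^2\lesssim\sqrt T$.

The function $\hat w_t-w_t^*$ is affine, with slope at most $1/C_\beta$ in absolute value. Hence $|\elv_t|\le|e_t|+\Delta_t/C_\beta$, and
\begin{equation}
\label{eq:transfer}
\sum_t(\elv_t)^2\lesssim\sum_te_t^2+\Lambda .
\end{equation}
Taking expectations completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:leverage}}
\begin{proof}
(a) We have $\Lambda=\lambda_{T+1}$. If $\lambda_{T+1}<\lambda$, there is nothing to prove. Otherwise let $t_0\le T+1$ be the first index with $\lambda_{t_0}\ge\lambda$. The sequence $\lambda_t$ starts at $1\le\lambda$ and has increments in $[0,1]$, so $\lambda_{t_0}\le\lambda+1$. For $t\ge t_0$ we have $A_t\succeq V_t(\lambda)$, and thus $\ell_t\le\ell_t(\lambda)$. The claim follows from $\lambda_{T+1}=\lambda_{t_0}+\sum_{t=t_0}^T\sqrt{\ell_t}$.

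(b) The first bound follows from the Cauchy--Schwarz inequality and \eqref{eq:det} with $n=k$. The second follows from $\ell_t(\lambda)\le1/\lambda$.

(c) When $k=1$, the $z_s$ are scalars and $z_s/z_t=b_s^*/b_t^*\ge C_\beta$. So $\ell_t(\lambda)\le z_t^2/\sum_{s\le t}z_s^2\le1/(C_\beta^2t)$. Now use $\sum_tt^{-1/2}\le2\sqrt T$.

(d) The matrix $V_t(\lambda)$ is a symmetric function of the i.i.d.\ vectors $z_1,\ldots,z_t$. Therefore
\[
\E\,\ell_t(\lambda)=\frac1t\,\E\sum_{s\le t}z_s^\top V_t(\lambda)^{-1}z_s=\frac1t\,\E\tr\big(I-\lambda V_t(\lambda)^{-1}\big)\le\frac kt .
\]
Jensen's inequality gives $\E\sqrt{\ell_t(\lambda)}\le\sqrt{k/t}$, and we sum over $t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tilt}}
\begin{proof}
By \eqref{eq:tilt} and $G(\bo,p_0)=0$,
\[
G(\bo[\delta],p_0)=\beta(b+\delta)\,p_0-h(w_0)=\big(\beta(b+\delta)-\beta(b)\big)\,p_0 .
\]
By Lemma~\ref{lem:curvature}, the left side equals $p_0-J(\bo[\delta])$ times a positive factor $\asymp1$. Hence
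\begin{equation}
\label{eq:shift}
|J(\bo[\delta])-p_0|\asymp|\delta| .
\end{equation}
Since $\beta$ is strictly monotone, tilts of opposite signs have optimal prices on opposite sides of $p_0$.

(a) If $\delta\delta'<0$, then $|J(\bo[\delta])-J(\bo[\delta'])|\gtrsim|\delta|+|\delta'|$. Every price is at least half this distance from one of the two optimal prices. Lemma~\ref{lem:curvature} gives the claim.

(b) We use $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$. On $W$, the function $S$ is Lipschitz and bounded away from $0$ and $1$. By \eqref{eq:tilt}, the divergence is therefore $\lesssim(\delta-\delta')^2(p-p_0)^2$. By \eqref{eq:shift} and Lemma~\ref{lem:curvature},
\[
(p-p_0)^2\le2\big(p-J(\bo[\delta])\big)^2+2\big(J(\bo[\delta])-p_0\big)^2\lesssim\Gamma(\bo[\delta],p)+\delta^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Fix an algorithm and a sequence of labels $(i_t,j_t)$ with $j_1\le\cdots\le j_T$. Instance $\sigma$ has parameters $(\theta^\sigma,\eta^\sigma)$ and contexts $x_t=x_{i_tj_t}^\sigma$. Write $\E^\sigma$ for expectation in this instance and $R^\sigma=\E^\sigma[\Regret]$. A bar denotes the uniform average over $\sigma$. Let $n_{ij}$ be the number of rounds with label $(i,j)$, and set
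\[
n=\frac T{mK}\ge1,\qquad Z=\sum_{i,j}\min\{n_{ij},n\}.
\]

\emph{Step 1: information.} Let $\sigma^{ij}$ be $\sigma$ with entry $(i,j)$ flipped. The rounds with $j_t\le j$ form an initial segment. Consider the laws of the prices and demands in that segment under $\sigma$ and under $\sigma^{ij}$. Let $\KL_{ij}^\sigma$ be the divergence of the first law from the second, and let $\TV_{ij}^\sigma$ be their total variation distance.

By (F1), the two instances have the same contexts and base points throughout the segment. In particular, the conditional law of $p_t$ given the past prices and demands is the same in both. By \eqref{eq:digits}, the tilts in round $t$ differ by $2\gamma4^{j_t-j}$ if $i_t=i$, and they coincide otherwise. The chain rule and Lemma~\ref{lem:tilt}(b) give
\[
\KL_{ij}^\sigma\lesssim\gamma^2\sum_{t:\ i_t=i,\ j_t\le j}16^{\,j_t-j}\big(\E^\sigma[\Reg_t]+\gamma^2\big).
\]
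When we sum over $(i,j)$, each round receives total weight at most $16/15$. So for a constant $C_1$,
\begin{equation}
\label{eq:info}
\sum_{i,j}\KL_{ij}^\sigma\le C_1\gamma^2\,(R^\sigma+T\gamma^2).
\end{equation}

\emph{Step 2: testing.} Let round $t$ have label $(i,j)$. Under $\sigma$ and $\sigma^{ij}$ its base point is the same. The two tilts have opposite signs and magnitude at least $2\gamma/3$. Integrate Lemma~\ref{lem:tilt}(a) against the minimum of the two laws, which has mass $1-\TV_{ij}^\sigma$. For a constant $c_1\in(0,1]$ we get
\[
\E^\sigma[\Reg_t]+\E^{\sigma^{ij}}[\Reg_t]\ge2c_1\gamma^2\,(1-\TV_{ij}^\sigma).
\]
Averaging over $\sigma$ and summing over $t$,
\[
\bar R\ge c_1\gamma^2\sum_{i,j}\min\{n_{ij},n\}\,\big(1-\overline{\TV}_{ij}\big)\ge c_1\gamma^2\Big(Z-\frac{T}{mK}\sum_{i,j}\overline{\TV}_{ij}\Big).
\]
Pinsker's inequality implies $\TV\le\sqrt{\KL}$. With Jensen's inequality and \eqref{eq:info}, this yields
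\begin{equation}
\label{eq:assouad}
\bar R\ge c_1\gamma^2\bigg(Z-T\sqrt{\frac{C_1\gamma^2(\bar R+T\gamma^2)}{mK}}\bigg).
\end{equation}

\emph{Step 3: deterministic contexts.} Use every label at least $\lfloor n\rfloor\ge n/2$ times, so that $Z\ge T/2$. Put $\gamma_*=(32C_1)^{-1/4}$. If $\bar R\le T\gamma^2$, the square root in \eqref{eq:assouad} is at most $(2C_1\gamma_0^4)^{1/2}\le1/4$, and so $\bar R\ge c_1T\gamma^2/4$. If $\bar R>T\gamma^2$, this bound holds trivially. Since $T\gamma^2=\gamma_0^2\sqrt{mKT}$, some $\sigma$ has the required regret.

\emph{Step 4: i.i.d.\ contexts.} Let $K=1$. By (F1), the contexts $x_{i1}^\sigma$ do not depend on $\sigma$. Draw $i_1,\ldots,i_T$ independently and uniformly from $[m]$. Inequality \eqref{eq:assouad} holds for each realization of the labels. By concavity of the square root, it remains true when $\bar R$ and $Z$ are replaced by their expectations over the labels. Each $n_{i1}$ has mean $n$ and variance at most $n$. Therefore
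\[
\E\min\{n_{i1},n\}=n-\tfrac12\,\E|n_{i1}-n|\ge n-\tfrac12\sqrt n\ge\tfrac n2 .
\]
So $\E Z\ge T/2$, and we conclude as in Step 3.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
Choose constants $b_0\in(C_\beta,1)$, $u_0\in(0,C_\beta J_-]$ and $\alpha\in(0,1)$ with $u_0^2+b_0^2<\alpha^2$. The point $\bo=(u_0,b_0)$ is interior to $Q$. Let $p_0,w_0,\nu$ be the quantities that define its tilt. We fix $\kappa$ at the end of the proof. Write $\be_i$ for the standard basis vectors.

\emph{Case (i).} Take $\cH_x=\{\be_1\}$ and
\[
\cH_\theta=\{(u_0+\nu\delta)\be_1:|\delta|\le\kappa^2\},\qquad\cH_\eta=\{(b_0+\delta)\be_1:|\delta|\le\kappa^2\}.
\]
Let $(\theta^\sigma,\eta^\sigma)$ correspond to $\delta=\gamma\sigma_{11}$, and let the base point be $\bo$. Then (F1) and (F2) hold, and $\cH_\eta$ lies in a line.

For the other two cases, define $\omega^\sigma\in\R^m$ and numbers $s_j$ and $y_{ij}^\sigma$ by
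\[
\omega_i^\sigma=\frac{\kappa}{\sqrt m}\sum_{l=1}^K4^{-l}\sigma_{il},\qquad
s_j=\frac{4^j\gamma\sqrt m}{\kappa},\qquad
y_{ij}^\sigma=\gamma\sum_{l<j}4^{j-l}\sigma_{il}.
\]
The hypothesis $4^K\gamma\sqrt m\le\kappa^2$ gives
\begin{equation}
\label{eq:recenter}
\|\omega^\sigma\|\le\kappa,\qquad s_j\le\kappa,\qquad|y_{ij}^\sigma|\le\kappa^2,\qquad s_j\omega_i^\sigma-y_{ij}^\sigma=\delta_{ij}^\sigma .
\end{equation}
In each case we specify maps $\theta(\omega)$, $\eta(\omega)$ and $x(y,v)$, where $\omega,v\in\R^m$ have norm at most $\kappa$ and $|y|\le\kappa^2$. The spaces $\cH_\theta,\cH_\eta,\cH_x$ are the images of these maps, and
\[
\theta^\sigma=\theta(\omega^\sigma),\qquad\eta^\sigma=\eta(\omega^\sigma),\qquad x_{ij}^\sigma=x(y_{ij}^\sigma,\,s_j\be_i).
\]
The base point $\bo_{ij}^\sigma$ will be a function of $y_{ij}^\sigma$, so (F1) holds.

\emph{Case (ii).} In $\R^{m+2}$, padded with zeros to dimension $d$, let
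\[
\theta(\omega)=[\alpha;\,0;\,\nu\omega],\qquad\eta(\omega)=[0;\,\alpha;\,\omega],\qquad
x(y,v)=\Big[\frac{u_0-\nu y}{\alpha};\ \frac{b_0-y}{\alpha};\ v\Big].
\]
Then $(x^\top\theta,x^\top\eta)=\bo[v^\top\omega-y]$. By \eqref{eq:recenter}, condition (F2) holds with every base point equal to $\bo$. The set $\cH_\eta$ lies in a subspace of dimension $m+1\le k$.

\emph{Case (iii).} There is no spare coordinate with which to cancel $y$. We move the base point instead, keeping its optimal price fixed. Consider
\[
\Phi(\tau,y)=G(\tau u_0+p_0y,\ \tau b_0+y,\ p_0)=(\tau b_0+y)\,p_0-h(\tau w_0).
\]
We have $\Phi(1,0)=0$. By the choice of $u_0$, we also have $w_0=b_0p_0-u_0\ge0$. Since $h'\le1$,
\[
\partial_\tau\Phi(1,0)=b_0p_0-w_0h'(w_0)\ge b_0p_0-w_0=u_0>0 .
\]
The implicit function theorem gives a continuous function $\tau(y)$, defined near $0$, with $\tau(0)=1$ and $\Phi(\tau(y),y)=0$. For small $y$, the point
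\[
\bo_y=\big(\tau(y)u_0+p_0y,\ \tau(y)b_0+y\big)
\]
lies in $Q$ and has $J(\bo_y)=p_0$. Its tilt direction is therefore $(p_0,1)$. Let
\[
\theta(\omega)=[u_0/\alpha;\ p_0\omega],\qquad\eta(\omega)=[b_0/\alpha;\ \omega],\qquad x(y,v)=[\alpha\tau(y);\ v].
\]
Then $(x^\top\theta,x^\top\eta)=\bo_y[v\omega-y]$. By \eqref{eq:recenter}, condition (F2) holds with base point $\bo_y$ at $y=y_{1j}^\sigma$.

\emph{Choice of $\kappa$.} In all three cases, let $\kappa\to0$. The norms of all contexts and parameters converge to values strictly below $1$. All pairs $(x^\top\theta,x^\top\eta)$ converge to the interior point $\bo$ of $Q$. The convergence is uniform over the spaces and over $m$, because it depends only on the bounds $\|\omega\|,\|v\|\le\kappa$ and $|y|,|\delta|\le\kappa^2$. So Assumption~\ref{ass:bounded} holds for some $\kappa>0$ depending only on $S$ and $C_\beta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:radius}}
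\begin{proof}
Keep the definition $\Lambda=1+\sum_t\sqrt{\ell_t}$, where now $\ell_t=\ell_t(B^{-2})$. Since $\|z_t\|\ge C_\beta/B$, the variable $Y_t$ is still bounded for each $t$. Lemma~\ref{lem:price} is unchanged. The middle sum in \eqref{eq:slope_upper} equals $B^{-2}\|\eta_1-\eta^*\|^2\le4$, so Lemma~\ref{lem:slope} still holds. With \eqref{eq:transfer}, we obtain
\[
\E[\Regret]\lesssim\E\sum_te_t^2+\E\Lambda .
\]

For the level learner, apply \eqref{eq:step} with $M_t=B^{-2}I+f_-\sum_{s\le t}a_sa_s^\top$ for $t\geq1$. By \eqref{eq:linear},
\[
2\sum_tg_t\,a_t^\top(v_t-v^*)\le8+f_-\sum_t\mu_t^2e_t^2+\sum_ta_t^\top M_t^{-1}a_t .
\]
The last sum is $\lesssim dL$, by \eqref{eq:det} with $\phi_t=\sqrt{f_-}\,a_t$ and $n=2d$. Take expectations and use \eqref{eq:level_lower}. Since $2\mu_t-\mu_t^2\ge C_\beta$, we get $\E\sum_te_t^2\lesssim dL$.

Parts (b)--(d) of Lemma~\ref{lem:leverage} do not use the norms of the parameters. With $\lambda=B^{-2}$, part (b) gives $\Lambda\lesssim\sqrt{kTL}$. Parts (c) and (d) give $\E\Lambda\lesssim\sqrt{kT}$ when $k=1$ or the contexts are i.i.d.
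\end{proof}

\end{document}
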